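\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\name}{\textsc{psg\_vss}}

\title{A Near-Optimal Sample Size Rule for the Projected Stochastic
Gradient Method on Least-Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule that prescribes the sample sizes and the step-sizes of the projected
stochastic gradient method is given for quadratic finite sums with linear
equality constraints. It uses no momentum, no averaging and no stored data.
Consider a consistent least-squares problem with bounded kurtosis whose reduced
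Hessian has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The method reduces the
expected error by a factor $\varepsilon$ in
$O(\sqrt{\lambda_1/\lambda_d}\,\log(1/\varepsilon))$ iterations, and it samples
$\max_i i\sqrt{\lambda_i/\lambda_d}\,\log(1/\varepsilon)$ gradients, up to a power
of $\log d$. In order of magnitude, its cost never exceeds the bound for
accelerated stochastic gradient descent, and it can be smaller by a factor
$\sqrt d$. A lower bound shows that, for every spectral profile, this cost is
optimal up to the same logarithmic factor among all stochastic gradient methods
with predetermined coefficients and arbitrary memory.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with the linearly constrained problem
\begin{equation}\label{problem}
\min_{x\in S} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad
S=\{x\in\R^n \mid Ax=b\},
\end{equation}
where each $f_i$ is quadratic and $A\in\R^{m\times n}$ has rank $m<n$. The main
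example is least squares. We let $d=n-m$, and the unconstrained case $m=0$ is
included.

Krklec Jerinki\'c, Morini and Yousefi \cite{KMY} study a projected mini-batch
gradient method for finite sums over $S$. Their experiments indicate that long
spectral steps can compete with a momentum method, while their theory relies on
short steps. They also observe \cite[\S4]{KMY} that the sample size could vary
along the iterations, but that they have no rule for choosing it. This raises the
question of how efficient the plain projected stochastic gradient method becomes
when its sample sizes and step-sizes are designed together.

We answer this question for quadratic problems. Let $H$ be the Hessian of $f$
restricted to the null space of $A$. Suppose that its eigenvalues, in decreasing
order, satisfy
\begin{equation}\label{profile}
\mu\le\lambda_i(H)\le\ell_i,\qquad i=1,\dots,d,
\end{equation}
for known numbers $L=\ell_1\ge\dots\ge\ell_d\ge\mu>0$, and set
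\begin{equation}\label{W}
\kappa=\frac L\mu,\qquad W=\max_{1\le i\le d}\ i\,\sqrt{\frac{\ell_i}{\mu}}.
\end{equation}
On consistent least-squares problems with bounded kurtosis, our rule attains
relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations,
which is the order needed by the Chebyshev method with exact gradients. It samples
$W\log(1/\varepsilon)$ gradients, up to a power of $\log d$. Conversely, every
method that combines sampled gradients with predetermined coefficients needs
$\frac14W\log(1/\varepsilon)$ of them on some such problem. Momentum and averaging
can therefore save at most a polylogarithmic factor. Table~\ref{tab} compares these
bounds with the known ones. The analysis allows inexact projections, and a
standard gradient correction extends the rate to inconsistent problems.

\begin{table}[ht]
\centering\small
\caption{Order of the number of sampled gradients per constant-factor reduction of
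the error, for consistent least squares with bounded kurtosis. Here
$\tau=\sum_i\ell_i/\mu$. In the last column $\nu>1$ and $\nu\ne2$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
& General profile & $\ell_i=\mu(d/i)^{\nu}$\\
\midrule
Constant step-size \cite{JainPar} & $\tau$ & $d^{\nu}$\\
Accelerated stochastic gradient \cite{JainAcc} & $\sqrt{d\tau}$ & $d^{(1+\nu)/2}$\\
This paper (Corollary~\ref{cor}, Theorem~\ref{th:ls})
 & $\min\{\sqrt{d\tau},\,W\log^{44}(2d)\}$ & $d^{\max\{1,\nu/2\}}$\\
Lower bound (Theorem~\ref{th:lower}) & $W$ & $d^{\max\{1,\nu/2\}}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Outline of the paper.} The rule is described in \S\ref{sec:method}, and the
upper and lower bounds are proved in \S\ref{sec:analysis}. Earlier results, and the
ideas taken from them, are discussed in \S\ref{sec:related}. In
\S\ref{sec:concl} we summarize the results and state their limits.

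\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and
$\|u\|_Q^2=u^TQu$. The letters $C$ and $c$ stand for positive absolute constants
whose values may change from one occurrence to the next.

\section{Description of the method}\label{sec:method}

We call the procedure Projected Stochastic Gradient method with Variable Sample
Size (\name). It runs in epochs, and all its step-sizes and sample sizes are
computed in advance. Its data are the numbers $0<\mu\le L$, an integer $J\ge1$, a
scalar $M>0$ and a function $\chi:(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{chi}
\chi(\lambda)\ \text{is nonincreasing},\qquad
\lambda\chi(\lambda)\ \text{is nondecreasing}.
\end{equation}
The role of $\chi$ is fixed by Assumption~\ref{A2}. For least squares,
$\chi(\lambda)$ is typically a multiple of the effective dimension
$\tr(H(H+\lambda I)^{-1})$.

Let $T=3^J$. The \emph{level} $v(k)$ of an integer $k\ge1$ is the largest $j$ such
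that $3^j$ divides $k$, and we set $v(0)=J$. An iteration of level $j$ will take a
step of order $\min\{9^j/L,1/\mu\}$. For $j=0,\dots,J$ we define
\begin{equation}\label{gamma}
a_j=3^{-j}\chi(9^{-j}L),\qquad
\bar a=\Big(\sum_{j=0}^J a_j^{1/44}\Big)^{44},\qquad
\gamma_j=\frac12\Big(\frac{a_j}{\bar a}\Big)^{1/44}+\frac{3^{(j-J)/44}}{100}.
\end{equation}

Concerning the step-sizes, write each integer $k\ge1$ in balanced ternary form,
$k=\sum_j d_j3^j$ with $d_j\in\{-1,0,1\}$, and let
\begin{equation}\label{nodes}
\xi_k=\sum_j d_j3^{-j-1},\qquad s_k=\sin^2(\pi\xi_k).
\end{equation}
The $s_k$ are Chebyshev-type nodes listed in a self-similar order. We take
\begin{equation}\label{steps}
\Delta_k=\frac{1}{\mu+L\Psi(s_k)},\qquad
\Psi(s)=s+\sum_{j=0}^J\gamma_j\min\{s,9^{-j-2}\}.
\end{equation}
The concave function $\Psi$ changes each node by at most a factor of two. Its
purpose is to add damping, of strength $\gamma_j$, to the eigenvalues of order
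$9^{-j}L$.

Concerning the sample sizes, let $\beta_0,\dots,\beta_T$ solve the linear system
\begin{equation}\label{beta}
\beta_k=\gamma_{v(k)}\Big(3^{v(k)}+\frac18\sum_{p\ne0}
\frac{\beta_{k+p3^{v(k)}}}{p^2}\Big),\qquad k=0,\dots,T,
\end{equation}
where $p$ ranges over the nonzero integers with $0\le k+p3^{v(k)}\le T$. We take
\begin{equation}\label{batch}
N_k=\lceil M\bar a\,\beta_k\rceil .
\end{equation}
The first term in \eqref{beta} gives large samples to long steps. The second term
passes part of this accuracy on to their neighbours. The reason is that an error
made just before a long step is amplified by it, and the amplified error increases
the variance of the gradients that follow.

\begin{algorithm}[ht]
\caption{\name\ (one epoch)}\label{alg}
\begin{algorithmic}[1]
\State Given $\bar r\ge0$ and $x_1$ with $\|Ax_1-b\|\le\bar r$, compute $\Delta_k$
and $N_k$ by \eqref{gamma}--\eqref{batch}.
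\For{$k=1,\dots,T-1$}
\State Draw $N_k$ independent uniform indices $i$, and let $g_k$ be the mean of the
gradients $\nabla f_i(x_k)$.
\State Set $y_k=x_k-\Delta_kg_k$.
\State Set $x_{k+1}=y_k-A^T\widetilde\lambda_k$, with $\widetilde\lambda_k$ such
that $\|Ax_{k+1}-b\|\le\bar r$.
\EndFor
\State Return $x_T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} describes one epoch, and its output is the starting point of
the next one. Step~5 is the inexact projection of \cite{KMY}, with a tolerance that
is fixed within the epoch. For $\bar r=0$ it is the orthogonal projection $\pi_S$
onto $S$.

\section{Theoretical Analysis}\label{sec:analysis}

Let the columns of $Z\in\R^{n\times d}$ be an orthonormal basis of the null space
of $A$, and let $H=Z^T\nabla^2f\,Z$. The matrix $Z$ is needed only in the analysis.

\begin{assumption}\label{A1}
The functions $f_i$ are quadratic and $\mu I\preceq H\preceq LI$.
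\end{assumption}

Problem \eqref{problem} then has a unique solution $x^*$, and we measure optimality
by
\[
\Err(x)=\|Z^T(x-x^*)\|_H^2=2\big(f(\pi_S(x))-f(x^*)\big).
\]

\begin{assumption}\label{A2}
The function $\chi$ satisfies \eqref{chi}, and there is $\sigma\ge0$ such that, for
all $x\in S$ and $\lambda>0$,
\begin{equation}\label{noise}
\frac1N\sum_{i=1}^N
\big\|Z^T(\nabla f_i(x)-\nabla f(x))\big\|^2_{(H+\lambda I)^{-1}}
\le\chi(\lambda)\big(\Err(x)+\sigma^2\big).
\end{equation}
\end{assumption}

Under Assumption~\ref{A1}, inequality \eqref{noise} always holds for some $\chi$
and $\sigma$. Explicit choices are given in Theorem~\ref{th:ls}. Dividing the $f_i$
by $L$, and rescaling $\chi$ and $\sigma$ accordingly, leaves the iterates
unchanged. Hence we take $L=1$ and $\mu=1/\kappa$ in the lemmas and in the proof of
Theorem~\ref{th:epoch}. We begin with elementary properties of the parameters.

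\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{description}
\item[a)] $\frac14\,9^{-v(k)}\le s_k\le9^{1-v(k)}$ and
$\Delta_k\le4\cdot9^{v(k)}$ for all $k\ge1$.
\item[b)] $\sum_j\gamma_j\le1$, \
$3^{-1/44}\le\gamma_{j+1}/\gamma_j\le3^{1/44}$, \ and \
$\chi(9^{-j})\le2^{44}\,\bar a\,3^j\gamma_j^{44}$.
\item[c)] System \eqref{beta} has a unique solution. It is positive and
$\sum_{k=0}^T\beta_k\le4T$.
\end{description}
\end{lemma}

\begin{proof}
a) The first nonzero digit of $k$ is $d_{v(k)}$, so that
$\frac163^{-v(k)}<|\xi_k|<\frac123^{-v(k)}$. Use $\sin(\pi u/6)\ge u/2$ on $[0,1]$,
$|\sin u|\le|u|$ and $\Psi(s)\ge s$.

b) The first terms of the $\gamma_j$ sum to $1/2$, and the second terms sum to less
than $\frac1{100}(1-3^{-1/44})^{-1}<1/2$. By \eqref{chi} we have
$a_{j+1}/a_j\in[1/3,3]$, which gives the second claim. The third one follows from
$a_j\le\bar a(2\gamma_j)^{44}$.

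c) Write \eqref{beta} as $\beta=\beta^0+Q\beta$ with $Q$ nonnegative. Given a column
index $l$, a level $j$ and $p\ne0$, at most one $k$ satisfies $k+p3^j=l$. Thus each
column sum of $Q$ is at most $\frac18\cdot\frac{\pi^2}3\sum_j\gamma_j<\frac12$, and
$\beta=\sum_{r\ge0}Q^r\beta^0$. At most $2\cdot3^{J-j}$ indices have level $j$, so
the entries of $\beta^0$ sum to at most $2T$.
\end{proof}

An error made at iteration $k$ reaches iteration $t$ through the polynomial
\[
P_{k,t}(\lambda)=\prod_{k<l<t}(1-\Delta_l\lambda),\qquad0\le k<t\le T.
\]
For such a pair we let $w=t-k$. If $w\ge2$, we let $l_*$ be an index of largest
level strictly between $k$ and $t$, and we set $v_*=v(l_*)$ and
$\mathcal I=\{l: k<l<t,\ l\ne l_*\}$. If $w=1$, we set $v_*=0$. The next lemma
bounds the corresponding product for the undistorted nodes.

\begin{lemma}\label{lem:cheb}
If $w\ge2$ and $s\in[0,1]$, then
$\prod_{l\in\mathcal I}|1-s/s_l|\le\max\{1,9w^2s\}^8$.
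\end{lemma}

\begin{proof}
Let $s=\sin^2\varphi$ and, for $l\ge1$,
\[
c_l(\varphi)=1-\frac{\sin^2\varphi}{s_l}
=\frac{\sin(\pi\xi_l-\varphi)\sin(\pi\xi_l+\varphi)}{\sin^2(\pi\xi_l)}.
\]
We have $\xi_{3l+e}=(\xi_l+e)/3$ for $e\in\{-1,0,1\}$, and
$\sin(u-\frac\pi3)\sin u\,\sin(u+\frac\pi3)=-\frac14\sin3u$. Therefore
$c_{3l-1}(\varphi)c_{3l}(\varphi)c_{3l+1}(\varphi)=c_l(3\varphi)$.

Call \emph{$j$-block} a set of $3^j$ consecutive integers centred at a multiple of
$3^j$. Each $(j+1)$-block is the union of three $j$-blocks. By induction, the
product of the factors over the $j$-block with centre $3^jl$ equals
$c_l(3^j\varphi)$. Let $q_i=\max\{1,9^is\}$. Since
$\sin^2(3^j\varphi)\le\min\{1,9^js\}$, Lemma~\ref{lem:basic}a gives
\begin{equation}\label{charge}
|c_l(3^j\varphi)|\le\max\big\{1,\,9^{v(l)+1}\min\{1,9^js\}\big\}
=\prod_{i=j}^{j+v(l)}\frac{q_{i+1}}{q_i}.
\end{equation}

Partition $\mathcal I$ into the maximal blocks that it contains, and apply
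\eqref{charge} to each of them. We count how often a given ratio $q_{i+1}/q_i$
occurs. Note that a block which meets $\mathcal I$ without being contained in it
must contain $k$, $l_*$ or $t$. The ratio has two possible sources.
\begin{itemize}
\item A maximal $i$-block. The $(i+1)$-block around it contains $k$, $l_*$ or $t$,
and it includes at most two maximal $i$-blocks. This gives at most six occurrences.
\item A smaller maximal block whose centre is a multiple of $3^i$. The $i$-block
with the same centre contains $k$, $l_*$ or $t$. It cannot contain $l_*$, because
$v_*\ge i$ would make $l_*$ its centre. This gives at most two occurrences.
\end{itemize}
Every $l\in\mathcal I$ satisfies $3^{v(l)}\le|l-l_*|<w$, so only ratios with
$3^i<w$ occur. All ratios are at least one and $q_0=1$, and the claim follows.
\end{proof}

We now show that the concavity of $\Psi$ adds an exponential decay to this
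polynomial bound.

\begin{lemma}\label{lem:window}
Let $\lambda\in[\mu,1]$, suppose that $T\ge\sqrt\kappa$, and let
$j\in\{0,\dots,J\}$ satisfy $9^{-j-1}<\lambda\le9^{-j}$.
\begin{description}
\item[a)] For $0\le k<t\le T$ and $\theta=w3^{-j}$,
\[
|P_{k,t}(\lambda)|\le C(1+9^{v_*}\lambda)(1+\theta)^{16}\,
e^{-c\gamma_j\theta-cw/\sqrt\kappa}.
\]
\item[b)] For $1\le t\le T$, \
$|P_{0,t}(\lambda)|\le C\,(T/t)\,e^{-ct/\sqrt\kappa}$.
\end{description}
\end{lemma}

\begin{proof}
a) The case $w=1$ is trivial, so let $w\ge2$. Write $\lambda=\mu+\Psi(s)$ with
$s\in[0,1]$. The function $\psi(u)=\Psi(u)/u$ is nonincreasing with values in
$[1,2]$. Hence $s\le\lambda\le\mu+2s$, and $0\le\Psi(u')-\Psi(u)\le\psi(u')(u'-u)$
for $u<u'$. It follows that
\[
|1-\Delta_l\lambda|=\frac{|\Psi(s_l)-\Psi(s)|}{\mu+\Psi(s_l)}
\le r_l\Big|1-\frac s{s_l}\Big|,\qquad
r_l=\frac{\psi(\max\{s,s_l\})}{\psi(s_l)+\mu/s_l}\le1.
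\]
If $s_l\le\mu$, then $r_l\le2/3$. We claim that $s_l\le9^{-j-2}$ implies
$r_l\le1-\gamma_j/4$. If $s\ge2\cdot9^{-j-2}$, this holds because
$\psi(s)\le\psi(s_l)-\gamma_j/2$. Otherwise $\mu\ge\lambda-2s>9^{-j-2}\ge s_l$, and
$r_l\le2/3$.

Given $u\in(0,1]$, let $q$ be the least integer with $9^{1-q}\le u$. Then
$3^q<9/\sqrt u$, and every multiple $l$ of $3^q$ has $s_l\le u$. So at least
$w\sqrt u/9-2$ indices $l\in\mathcal I$ have $s_l\le u$. Taking $u=9^{-j-2}$ and
$u=\mu$, we obtain
\[
\prod_{l\in\mathcal I}r_l\le
\min\Big\{(1-\gamma_j/4)^{\theta/81-2},\ (2/3)^{w/(9\sqrt\kappa)-2}\Big\}
\le Ce^{-c\gamma_j\theta-cw/\sqrt\kappa}.
\]
We conclude by Lemma~\ref{lem:cheb}, the bound $w^2s\le\theta^2$, and
$|1-\Delta_{l_*}\lambda|\le1+4\cdot9^{v_*}\lambda$.

b) For $k=0$ we have $3^{v_*}\le t$, so $9^{v_*}\lambda\le\theta^2$. If
$\theta\le1$, the claim follows from a). If $\theta>1$, it follows from a) and
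\[
\theta^{18}e^{-c\gamma_j\theta}\le\frac{C}{\gamma_j^{19}\theta}
\le\frac{C\,3^{J-j}}{\theta}=\frac{CT}t ,
\]
where we used the second term of $\gamma_j$ in \eqref{gamma}.
\end{proof}

To follow the propagation of the sampling errors we introduce some weights. Let
$X_j=3^j\gamma_j^4$, and let $X(w)=X_{\lfloor\log_3w\rfloor}$ for $1\le w\le T$.
Lemma~\ref{lem:basic}b gives $2\le X_{j+1}/X_j\le4$, and hence
\begin{equation}\label{Xgrowth}
X(p3^j)\le p^2X_j,\qquad
X(w')\le X(w)\le4(w/w')^2X(w')\quad\text{for }w'\le w,
\end{equation}
where $p$ is a positive integer. For $0\le k<t\le T$ and $w=t-k$ we set
\[
G(k,t)=w^{-4}\sqrt{X(w)\max\{X(w),\beta_k,\beta_t\}},\qquad
\omega_k=\frac{81^{v(k)}}{\beta_k}.
\]

\begin{lemma}\label{lem:transfer}
Suppose that Assumption~\ref{A1} holds and $T\ge\sqrt\kappa$. Let $\zeta$ be a
random vector with $\E\|\zeta\|^2_{(H+\lambda I)^{-1}}\le\chi(\lambda)$ for all
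$\lambda>0$. Then, for $0<k<t\le T$,
\[
\E\|P_{k,t}(H)\zeta\|_H^2\le
C\bar a\Big(G(k,t)+\sum_{k<l<t}G(k,l)\,\omega_l\,G(l,t)\Big).
\]
\end{lemma}

\begin{proof}
Let $i=\lfloor\log_3w\rfloor$ and $\varrho=1+81^{v_*}/w^4$. Given
$\lambda\in[\mu,1]$, let $j$ be the largest index in $\{0,\dots,i\}$ with
$\lambda\le9^{-j}$, and let $\theta=w3^{-j}\ge1$. Since
$1+81^{v_*}\lambda^2\le\varrho\theta^4$, Lemma~\ref{lem:window}a gives
\[
P_{k,t}(\lambda)^2\le C\varrho\,\theta^{36}e^{-c\gamma_j\theta}.
\]
(If $\lambda\le9^{-i-1}$, that lemma gives the bound $C\varrho$, which suffices
because $1\le\theta<3$.) Moreover $\lambda(\lambda+9^{-j})\le2\theta^4/w^4$ and
$\theta^{40}e^{-c\gamma_j\theta}\le C\gamma_j^{-40}$. Thus, on all of $[\mu,1]$,
\[
\lambda P_{k,t}(\lambda)^2\le\frac{C\varrho}{w^4}
\sum_{j=0}^i\frac{\gamma_j^{-40}}{\lambda+9^{-j}}.
\]
Applying this inequality to $H$ and using Lemma~\ref{lem:basic}b, we get
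\[
\E\|P_{k,t}(H)\zeta\|_H^2
\le\frac{C\varrho}{w^4}\sum_{j=0}^i\gamma_j^{-40}\chi(9^{-j})
\le\frac{C\bar a\varrho}{w^4}\sum_{j=0}^iX_j
\le C\bar a\Big(\frac{X(w)}{w^4}+\frac{81^{v_*}X(w)}{w^8}\Big).
\]
The first term in parentheses is at most $G(k,t)$, and so is the second one if
$w=1$. If $w\ge2$, then \eqref{Xgrowth} shows that $G(k,l_*)$ and $G(l_*,t)$ are both
at least $\frac12w^{-4}\sqrt{X(w)\beta_{l_*}}$. The second term is then at most
$4\,G(k,l_*)\,\omega_{l_*}G(l_*,t)$.
\end{proof}

Each sampling error increases the variance of the later ones, so we have to sum
over chains of iterations. Let $\Gamma_0(k,t)=G(k,t)$ and, for $r\ge1$,
\[
\Gamma_r(k,t)=\sum G(k,l_1)\,\omega_{l_1}G(l_1,l_2)\cdots\omega_{l_r}G(l_r,t),
\]
where the sum is over all $k<l_1<\dots<l_r<t$ whose levels do not exceed
$\min\{v(k),v(t)\}$. The following lemma is where the coupling term in
\eqref{beta} is used.

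\begin{lemma}\label{lem:paths}
For all $r\ge0$ and $0\le k<t\le T$, it holds that
$\Gamma_r(k,t)\le600^r\,G(k,t)$.
\end{lemma}

\begin{proof}
We start with $r=1$. Take an index $l$ of the sum with $l-k\le t-l$; the other case
is symmetric. Let $j=v(l)$. Since $j\le v(k)$, we have $l-k=p3^j$ for an integer
$p\ge1$. Equation \eqref{beta} and the monotonicity of $3^j\gamma_j$ give
\[
\beta_l\ge3^j\gamma_j\ge X_j,\qquad\beta_k\ge3^j\gamma_j,\qquad
\beta_k\le8p^2\beta_l/\gamma_j .
\]
Together with \eqref{Xgrowth}, this yields
$\max\{X(l-k),\beta_k,\beta_l\}\le8p^2\beta_l/\gamma_j$, and so
\[
G(k,l)\le p^{-2}\,81^{-j}\sqrt{8\cdot3^j\gamma_j^3\beta_l}.
\]
Next, let $Y=\max\{X(w),\beta_k,\beta_t\}$. Both $Y$ and $\beta_l$ are at least
$3^j\gamma_j$, hence $\max\{Y,\beta_l\}\le Y\beta_l/(3^j\gamma_j)$. As $t-l\ge w/2$,
\[
G(l,t)\le16\,G(k,t)\sqrt{\beta_l/(3^j\gamma_j)}.
\]
Therefore $G(k,l)\,\omega_lG(l,t)\le16\sqrt8\,\gamma_jp^{-2}G(k,t)$. Summing over
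$j$, $p$ and the two cases, we obtain
\begin{equation}\label{onenode}
\Gamma_1(k,t)\le2\cdot16\sqrt8\cdot\frac{\pi^2}6\,G(k,t)\le150\,G(k,t).
\end{equation}
For general $r$, split each chain at one of its indices of largest level. This gives
\[
\Gamma_r(k,t)\le\sum_{r'+r''=r-1}\ \sum_l\Gamma_{r'}(k,l)\,\omega_l\,\Gamma_{r''}(l,t),
\]
where $l$ ranges over the same indices as in $\Gamma_1(k,t)$. By \eqref{onenode} and
induction, $\Gamma_r(k,t)$ is at most $150^rG(k,t)$ times the $r$-th Catalan number,
and the latter is at most $4^r$.
\end{proof}

We can now prove that one epoch contracts the error. The effect of the inexact
projections is measured by the constant
$\kappa_P=L^{-1/2}\|A^T(AA^T)^{-1}\|\max_i\|\nabla^2f_i\|$.

\begin{theorem}\label{th:epoch}
There are absolute constants $C_0,C_1\ge1$ with the following property. Suppose that
Assumptions~\ref{A1} and~\ref{A2} hold, $T\ge C_0\sqrt\kappa$ and $M\ge C_1$. Then
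Algorithm~\ref{alg} samples at most $T(1+4M\bar a)$ gradients, and
\begin{equation}\label{contraction}
\E[\Err(x_T)]\le\frac1{16}\Big(\Err(x_1)+\frac{C_1}M\sigma^2\Big)
+C\,T^{42}\kappa_P^2\,\bar r^{\,2}.
\end{equation}
\end{theorem}

\begin{proof}
The number of gradients follows from \eqref{batch} and Lemma~\ref{lem:basic}c.

Let $e_k=Z^T(x_k-x^*)$ and $U_k=\E\|e_k\|_H^2+\sigma^2$. Let $\hat g_k$ be the
gradient of the $k$-th mini-batch at $\pi_S(x_k)$, and set
$\zeta_k=Z^T\hat g_k-He_k$ and $\delta_k=Z^T(g_k-\hat g_k)$. The $\zeta_k$ are
martingale differences, and
\[
\E\|\zeta_k\|^2_{(H+\lambda I)^{-1}}\le\chi(\lambda)\,U_k/N_k,\qquad
\|\delta_k\|\le\kappa_P\bar r .
\]
Since $Z^TA^T=0$, we have $e_{k+1}=(I-\Delta_kH)e_k-\Delta_k(\zeta_k+\delta_k)$, and so
\[
e_t=P_{0,t}(H)e_1-\sum_{0<k<t}\Delta_kP_{k,t}(H)\zeta_k
-\sum_{0<k<t}\Delta_kP_{k,t}(H)\delta_k .
\]
We have $\Delta_k\le4T^2$ and, by Lemma~\ref{lem:window}a,
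$\|P_{k,t}(H)\|\le CT^{18}$. The last sum thus has $H$-norm at most
$\eta=CT^{21}\kappa_P\bar r$. The remaining terms are orthogonal in $L^2$, and hence
\[
U_t\le\phi_t+2\sum_{0<k<t}\Delta_k^2\,\E\|P_{k,t}(H)\zeta_k\|_H^2,\qquad
\phi_t=2\|P_{0,t}(H)e_1\|_H^2+\sigma^2+2\eta^2 .
\]

Let $B$ be the strictly upper triangular $T\times T$ matrix with entries
$B_{kt}=\omega_kG(k,t)$, and regard $U$ and $\phi$ as row vectors. Since
$\Delta_k^2/N_k\le16\,\omega_k/(M\bar a)$, Lemma~\ref{lem:transfer} gives the
entrywise inequality $U\le\phi+\alpha U(B+B^2)$ with $\alpha=C/M$. As $B$ is
nonnegative and nilpotent,
\begin{equation}\label{neumann}
U\le\phi\sum_{q\ge0}\alpha^q(B+B^2)^q .
\end{equation}

Let $V=\Err(x_1)+\sigma^2+\eta^2$. By Lemma~\ref{lem:window}b,
$\phi_t\le C(T/t)^2V$. We also have $\beta_0\ge T/100$ and
$\max\{X(T),\beta_0,\beta_T\}\le4T$, so \eqref{Xgrowth} gives
$G(0,t)\ge c\,(T/t)^3G(0,T)$. Thus $\phi_t\le CV\,G(0,t)/G(0,T)$. The indices $0$ and
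$T$ have the largest level, so $\Gamma_r(0,T)$ includes every chain of length $r$.
Lemma~\ref{lem:paths} then yields
\[
(\phi B^r)_T\le CV\,\frac{\Gamma_r(0,T)}{G(0,T)}\le CV\,600^r,\qquad r\ge1 .
\]
We insert this in \eqref{neumann}. If $M$ exceeds a large absolute constant, then
\[
U_T\le\phi_T+CV\sum_{q\ge1}\big(\alpha(600+600^2)\big)^q\le\phi_T+\frac{CV}M .
\]
Subtracting $\sigma^2$ and using Lemma~\ref{lem:window}b with $t=T$, we arrive at
\[
\E[\Err(x_T)]\le Ce^{-cT/\sqrt\kappa}\,\Err(x_1)+2\eta^2
+\frac CM\big(\Err(x_1)+\sigma^2+\eta^2\big).
\]
The constants here do not depend on $T$ or $M$. Hence \eqref{contraction} holds when
$C_0$ and $C_1$ are large enough.
\end{proof}

By \eqref{contraction}, a tolerance $\bar r$ that decreases geometrically from one
epoch to the next preserves the contraction. From now on we take $\bar r=0$,
$M=2C_1$, and the least $J\ge1$ with $3^J\ge C_0\sqrt\kappa$. An epoch then consists
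of $O(\sqrt\kappa)$ iterations and samples $O(\Lambda)$ gradients, where
\begin{equation}\label{Lambda}
\Lambda=\sqrt\kappa\,(1+\bar a)
=\sqrt\kappa+\Big(\sum_{j=0}^J\rho(9^{-j}L)^{1/44}\Big)^{44},\qquad
\rho(\lambda)=\chi(\lambda)\sqrt{\lambda/\mu}.
\end{equation}
If $\sigma>0$, the bound \eqref{contraction} has a noise floor. It can be removed by
the usual variance reduction \cite{JZ,Frostig}. We speak of a \emph{corrected epoch}
when Algorithm~\ref{alg} is applied to the functions
\[
\tilde f_i(x)=f_i(x)+(\bar g-\nabla f_i(x_1))^Tx ,
\]
where $\bar g$ is either $\nabla f(x_1)$ or the mean of $\bar N$ independently sampled
gradients at $x_1$.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Let $\varepsilon\in(0,\frac12)$
and let $\Err_0>0$ bound the initial error. In both cases below,
$O(\sqrt\kappa\log(1/\varepsilon))$ iterations produce a point $x$ with
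$\E[\Err(x)]\le\varepsilon\Err_0$.
\begin{description}
\item[a)] If $\sigma=0$, repeated epochs of Algorithm~\ref{alg} use
$O(\Lambda\log(1/\varepsilon))$ sampled gradients.
\item[b)] For any $\sigma$, let
$\varsigma^2=\frac1N\sum_i\|Z^T\nabla f_i(x^*)\|_{H^{-1}}^2$. The number of gradients
used by repeated corrected epochs is
\[
O\Big(\Lambda\log\frac1\varepsilon+
\min\Big\{N\log\frac1\varepsilon,\ \frac{\varsigma^2}{\varepsilon\Err_0}\Big\}\Big).
\]
\end{description}
\end{corollary}

\begin{proof}
Item a) is immediate from Theorem~\ref{th:epoch}.

For b), let $H_i=Z^T\nabla^2f_i\,Z$. Letting $x$ tend to infinity along a line in
\eqref{noise}, we find that
\begin{equation}\label{homog}
\frac1N\sum_i\|(H_i-H)u\|^2_{(H+\lambda I)^{-1}}\le\chi(\lambda)\|u\|_H^2
\qquad\text{for all }u\in\R^d.
\end{equation}
In the coordinates $e=Z^T(x-x^*)$, the corrected problem has the solution
$\hat e=-H^{-1}Z^T(\bar g-\nabla f(x_1))$, and its gradient errors are
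$(H_i-H)(e-e_1)$. By \eqref{homog}, it satisfies Assumption~\ref{A2} with $2\chi$ and
$\sigma^2=\|e_1-\hat e\|_H^2$. Doubling $\chi$ has the same effect on the algorithm as
doubling $M$. Hence Theorem~\ref{th:epoch} gives
$\E[\|e_T-\hat e\|_H^2\mid\bar g]\le\frac18\|e_1-\hat e\|_H^2$. Since $\E\hat e=0$,
\[
\E[\Err(x_T)]\le\tfrac14\Err(x_1)+3\,\E\|\hat e\|_H^2 .
\]
If $\bar g=\nabla f(x_1)$, then $\hat e=0$, and we obtain the first term of the
minimum.

Otherwise, \eqref{homog} and $H^{-1}\preceq2(H+\mu I)^{-1}$ give
$\E\|\hat e\|_H^2\le(4\chi(\mu)\Err(x_1)+2\varsigma^2)/\bar N$. Moreover
$\chi(\mu)\le Ta_J\le T\bar a$. So $\bar N\ge144\,T\bar a$ implies
$\E[\Err(x_T)]\le\frac13\Err(x_1)+6\varsigma^2/\bar N$. Run
$\lceil\log_3(2/\varepsilon)\rceil$ epochs, and take
\[
\bar N=\big\lceil144\,T\bar a+36\cdot2^{-p}\varsigma^2/(\varepsilon\Err_0)\big\rceil
\]
in the epoch that is followed by $p$ others. The final expected error is at most
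$\varepsilon\Err_0(\frac12+\frac16\sum_{p\ge0}(2/3)^p)=\varepsilon\Err_0$, and the
total cost is as stated.
\end{proof}

We now evaluate $\Lambda$ for least squares, $f_i(x)=\frac12(z_i^Tx-\tau_i)^2$. Let
$\bar z_i=Z^Tz_i$ and $\sigma=\max_i|z_i^Tx^*-\tau_i|$. The problem is
\emph{consistent} if $\sigma=0$. It has \emph{kurtosis at most} $\kappa_4$ if
\begin{equation}\label{kurt}
\frac1N\sum_i(\bar z_i^Tu)^4\le\kappa_4\|u\|_H^4\qquad\text{for all }u\in\R^d.
\end{equation}
We also consider the moment conditions of \cite{JainAcc},
\begin{equation}\label{jain}
\frac1N\sum_i\|\bar z_i\|^2\,\bar z_i\bar z_i^T\preceq R^2H,\qquad
\frac1N\sum_i\|\bar z_i\|_{H^{-1}}^2\,\bar z_i\bar z_i^T\preceq\tilde\kappa H .
\end{equation}
Jensen's inequality gives $\kappa_4\ge1$, $R^2\ge\tr H$ and $\tilde\kappa\ge d$.

\begin{theorem}\label{th:ls}
Consider a least-squares problem that satisfies Assumption~\ref{A1}. In each case
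below, Assumption~\ref{A2} holds with the above $\sigma$ and with a function $\chi$
that depends only on the stated parameters and gives the stated bound.
\begin{description}
\item[a)] If \eqref{jain} holds and $L\le R^2$, then
$\Lambda\le C\sqrt{\tilde\kappa R^2/\mu}$.
\item[b)] If \eqref{profile} and \eqref{kurt} hold, then
\[
\Lambda\le C\kappa_4\min\Big\{W\log^{44}(2d),\
\sqrt{\textstyle d\sum_i\ell_i/\mu}\Big\}.
\]
\item[c)] If in addition $\ell_i=\mu(d/i)^\nu$ with $\nu>1$ and $\nu\ne2$, then
$W=d^{\max\{1,\nu/2\}}$ and $\Lambda\le C_\nu\kappa_4W$, where $C_\nu$ depends only
on $\nu$.
\end{description}
\end{theorem}

\begin{proof}
Let $e=Z^T(x-x^*)$ and $D(\lambda)=\tr(H(H+\lambda I)^{-1})$. The left-hand side of
\eqref{noise} is at most
\begin{equation}\label{lsvar}
\frac2N\sum_i\|\bar z_i\|^2_{(H+\lambda I)^{-1}}(\bar z_i^Te)^2+2\sigma^2D(\lambda).
\end{equation}

a) We have $D(\lambda)\le\min\{d,\tr H/\lambda\}$. By \eqref{jain} and \eqref{lsvar},
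we can take $\chi(\lambda)=2\min\{\tilde\kappa,R^2/\lambda\}$. Then
\[
\rho(\lambda)=2\sqrt{\tilde\kappa R^2/\mu}\ \min\{u,1/u\},\qquad
u=\sqrt{\lambda\tilde\kappa/R^2}.
\]
In \eqref{Lambda}, $u$ runs through a geometric sequence of ratio $1/3$, so the sum of
$\min\{u,1/u\}^{1/44}$ is bounded by an absolute constant. Finally,
$\kappa\le\tilde\kappa R^2/\mu$.

b) Expand the norm in \eqref{lsvar} in an eigenbasis of $H$. By the Cauchy--Schwarz
inequality and \eqref{kurt}, the first term is at most
$2\kappa_4D(\lambda)\|e\|_H^2$. We can therefore take
\[
\chi(\lambda)=2\kappa_4\sum_{i=1}^d\min\{1,\ell_i/\lambda\}.
\]
This is at most $2\kappa_4\min\{d,\sum_i\ell_i/\lambda\}$, and the computation in a)
gives the second bound. For the first one, $\ell_i\le\mu W^2/i^2$ implies
\[
\chi(\lambda)\le2\kappa_4\int_0^\infty\min\Big\{1,\frac{\mu W^2}{\lambda u^2}\Big\}\,du
=4\kappa_4W\sqrt{\mu/\lambda}.
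\]
Also $\chi\le2\kappa_4d$ and $\sqrt\kappa\le W$. Hence
$\rho(9^{-j}L)\le4\kappa_4W\min\{1,d\,3^{-j}\}$, and
$\sum_j\min\{1,d\,3^{-j}\}^{1/44}\le C\log(2d)$.

c) The value of $W$ follows from \eqref{W}. The same integral comparison gives
\[
\rho(\lambda)\le2\kappa_4d\,\min\Big\{(\lambda/\mu)^{1/2},\
\frac{\nu}{\nu-1}(\lambda/\mu)^{1/2-1/\nu}\Big\}.
\]
For $\nu<2$, this bound decays geometrically along the points $9^{-j}L$ on both sides
of $\lambda=\mu$, where it has order $\kappa_4d$. For $\nu>2$, it decays geometrically
from $\lambda=L$, where it has order $\kappa_4d^{\nu/2}$.
\end{proof}

The whole profile need not be known. The proof shows that
$\chi(\lambda)=4\kappa_4W\sqrt{\mu/\lambda}$ is also admissible. This choice requires
only $\mu$, $L$ and $\kappa_4W$, and it gives
$\Lambda\le C\kappa_4W\log^{44}(2\kappa)$.

We close the section with the lower bound. A \emph{linear method with $K$ samples}
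starts from $x_0\in S$, draws independent uniform indices $i_0,\dots,i_{K-1}$, forms
\begin{equation}\label{linear}
x_t=x_0-\sum_{k<t}\Theta_{tk}\,ZZ^T\nabla f_{i_k}(x_k),\qquad t=1,\dots,K,
\end{equation}
and returns $x_K$. The real coefficients $\Theta_{tk}$ are fixed in advance and may
depend on $\mu,\ell_1,\dots,\ell_d$ and on the target accuracy. A mini-batch is
obtained by repeating a query point. Thus \eqref{linear} includes
Algorithm~\ref{alg} with $\bar r=0$, the heavy-ball and Nesterov methods with any
predetermined parameters and sample sizes, the method of \cite{JainAcc}, and any
predetermined averaging of their iterates.

\begin{theorem}\label{th:lower}
Let $\varepsilon\in(0,1)$. Suppose that a linear method with $K$ samples satisfies
$\E[\Err(x_K)]\le\varepsilon\,\Err(x_0)$ for every $x_0\in S$ and every consistent
least-squares problem that obeys \eqref{profile} and has kurtosis at most $3$. Then
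\[
K\ge\tfrac14\,W\log(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
Fix $p\in\{1,\dots,d\}$, $\lambda\in[\mu,\ell_p]$ and $x^*\in S$. The matrix
$H=\operatorname{diag}(\lambda I_p,\mu I_{d-p})$ satisfies \eqref{profile}. Take the
$N=6^d$ functions
\[
f_u(x)=\tfrac12\big(u^TH^{1/2}Z^T(x-x^*)\big)^2,
\]
where each entry of $u$ runs through the list $(-\sqrt3,0,0,0,0,\sqrt3)$. A uniformly
chosen $u$ has the same moments as a standard Gaussian vector up to order four. So
the problem is consistent, its reduced Hessian is $H$, and its kurtosis is $3$.

Let $e_t'$ consist of the first $p$ entries of $e_t=Z^T(x_t-x^*)$. Choose $x_0$ so that
$e_0$ is the first coordinate vector, and let $F_t=\E\|e_t'\|^2$. The hypothesis gives
$F_K\le\varepsilon$. Write the first $p$ entries of $Z^T\nabla f_{i_k}(x_k)$ as
$\lambda(e_k'+\zeta_k)$, so that the $\zeta_k$ are martingale differences. Given the
past, the expected squared norm of this vector is
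$\lambda(p\|e_k\|_H^2+2\lambda\|e_k'\|^2)$. Hence $\E\|\zeta_k\|^2\ge pF_k$.

Regard $\Theta$ as a strictly lower triangular matrix indexed by $0,\dots,K$, and set
\[
q(\lambda)=(I+\lambda\Theta)^{-1}\mathbf 1,\qquad
Q=\lambda(I+\lambda\Theta)^{-1}\Theta .
\]
Each $q_t$ is a polynomial with $q_t(0)=1$. Solving \eqref{linear} gives
$e_t'=q_t(\lambda)e_0'-\sum_{k<t}Q_{tk}\zeta_k$, and therefore
$F_t\ge q_t(\lambda)^2+p\sum_{k<t}Q_{tk}^2F_k$. We iterate this inequality. There are
$\binom Kr$ chains $K>k_1>\dots>k_r\ge0$, so the Cauchy--Schwarz inequality yields
\[
F_K\ge\sum_{r=0}^Kp^r\sum_{K>k_1>\dots>k_r\ge0}
\big(Q_{Kk_1}\cdots Q_{k_{r-1}k_r}\,q_{k_r}(\lambda)\big)^2
\ge\sum_{r=0}^Kp^r\binom Kr^{-1}\big(Q^rq(\lambda)\big)_K^2 ,
\]
where the term $r=0$ is $q_K(\lambda)^2$. For complex $h$ we have
\[
q(\lambda(1+h))=(I+hQ)^{-1}q(\lambda)=\sum_{r=0}^K(-h)^rQ^rq(\lambda).
\]
A second use of the Cauchy--Schwarz inequality gives
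\begin{equation}\label{growth}
|q_K(\lambda(1+h))|^2\le F_K\Big(1+\frac{|h|^2}p\Big)^K
\le\varepsilon\,e^{K|h|^2/p}.
\end{equation}
The polynomial $q_K$ depends only on the method. So \eqref{growth} holds for all
$\lambda\in[\mu,\ell_p]$ and all $h\in\mathbb C$.

Let $\varkappa=\ell_p/\mu$. If $\varkappa\le4$, take $h=-1$ to obtain
$K\ge p\log(1/\varepsilon)\ge\frac12p\sqrt\varkappa\log(1/\varepsilon)$. If
$\varkappa>4$, consider
\[
\Phi(z)=q_K\Big(\frac{\ell_p+\mu}2-\frac{\ell_p-\mu}4\big(z+z^{-1}\big)\Big),
\qquad1\le|z|\le3 .
\]
For $|z|=1$, the argument of $q_K$ lies in $[\mu,\ell_p]$, so
$|\Phi(z)|^2\le\varepsilon$. For $|z|=3$, it lies within $\frac43\ell_p$ of $\ell_p$,
so $|\Phi(z)|^2\le\varepsilon e^{16K/(9p)}$. At
$z_0=(\sqrt\varkappa+1)/(\sqrt\varkappa-1)\in(1,3)$ the argument vanishes, so
$\Phi(z_0)=1$. Hadamard's three-circle theorem gives
\[
0\le\log\varepsilon+\frac{\log z_0}{\log3}\cdot\frac{16K}{9p}.
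\]
The convexity of $u\mapsto\log\frac{1+u}{1-u}$ on $[0,\frac12]$ implies
$\log z_0\le2\log3/\sqrt\varkappa$. Hence
$K\ge\frac9{32}\,p\sqrt\varkappa\log(1/\varepsilon)$. Maximizing over $p$ concludes
the proof.
\end{proof}

For bounded kurtosis, Corollary~\ref{cor}a and Theorem~\ref{th:ls} match this bound
within a factor $C\log^{44}(2d)$ for every profile. They match it within a constant
for the power laws of Theorem~\ref{th:ls}c and for the flat profile
$\ell_1=\dots=\ell_d$. The number of iterations, and hence of projections, has the
optimal order as well. Indeed, the mean error after $t$ mini-batch iterations of a
linear method is a polynomial in $H$ of degree at most $t$, applied to $e_0$. For
$\kappa\ge4$, the classical Chebyshev bound then forces
$t\ge c\sqrt\kappa\log(1/\varepsilon)$.

\section{Related Work}\label{sec:related}

The iteration, the form of the inexact projection and the question about the sample
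size come from \cite{KMY}. That paper covers nonconvex objectives, whereas our results
are restricted to quadratics. Classical variable sample size schemes
\cite{Byrd,FS} enlarge the sample so as to reproduce the rate of gradient descent. The
sample sizes \eqref{batch} instead rise and fall with the step-size.

The reference result on acceleration with sampled gradients is \cite{JainAcc}. Under
\eqref{jain}, its momentum method needs $\sqrt{\tilde\kappa R^2/\mu}$ samples, up to
logarithms, plus a statistical term. Theorem~\ref{th:ls}a recovers this rate without
momentum, and items b) and c) improve on it when the spectrum decays. To remove the
noise floor on inconsistent problems we need the correction of Corollary~\ref{cor}b,
which \cite{JainAcc} does not. Recent work extends momentum acceleration to generalized
linear prediction \cite{CDF}, and studies how a fixed sample size trades iterations
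against sampled gradients \cite{GD,Morwani}.

The closest results with a finer dependence on the spectrum are the following.
Yarotsky \cite{Yarotsky} constructs stationary stochastic methods with infinite memory
for power-law spectra, under a model for the noise covariance. His acceleration factor
is limited by $2$ and by $\nu$, and these two limits correspond to the two regimes of
Theorem~\ref{th:ls}c. Our method has no memory, and our bounds are nonasymptotic and
cover every profile. A complexity of order $\sum_i\sqrt{\ell_i/\mu}$, which lies between
$W$ and $W(1+\log d)$, is stated in \cite{Yue} for a zeroth-order momentum method with
Gaussian directions. Generalized means of the singular values also govern the recursive
preconditioners of \cite{DS}, which store sketches of the data.

Acceleration of quadratic problems by step-sizes alone goes back to Young
\cite{Young}. Stable self-similar orderings are due to Lebedev and Finogenov \cite{LF}.
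Agarwal, Goel and Zhang \cite{AGZ} bound the partial products for such an ordering and
deduce stability under additive errors; Lemma~\ref{lem:cheb} is a ternary analogue of
their estimates. He and Jiang \cite{HJ} control deterministic errors by flanking long
steps with shorter schedules. Kelner et al.\ \cite{BSLS} interlace long and short steps
recursively, and apply this to stochastic least squares with a few well-separated
clusters of eigenvalues. Two-step schedules with a long step and bounded variance are
analyzed in \cite{BZZ,BZ}, and long steps are paired with length-dependent batches in
\cite{SampleCost}.

The expansion of the second moment over chains of noise injections is standard for
quadratic problems; see \cite{Paquette,Yarotsky}. Lower bounds for methods with
predetermined coefficients are reduced to polynomial approximation in \cite{AS}, and the
step leading to \eqref{growth} is in the spirit of the Bhattacharyya bounds \cite{Bhat}.
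To our knowledge, the new ingredients are the level-dependent damping \eqref{steps}, the
coupled sample sizes \eqref{beta} with Lemma~\ref{lem:paths}, and the use of
\eqref{growth} to count samples.

\section{Conclusions}\label{sec:concl}

We gave a joint rule for the sample sizes and the step-sizes of the projected stochastic
gradient method on quadratic finite sums. On consistent least-squares problems with
bounded kurtosis, the method attains the optimal order of iterations. At the same time,
its number of sampled gradients is optimal, up to a power of $\log d$, among all linear
methods with predetermined coefficients.

The constants are large, the exponent $44$ has not been optimized, and we report no
numerical experiments. The lower bound does not apply to methods that adapt their
coefficients to the observed gradients or that reuse samples. It remains open to close
the logarithmic gap for general profiles, and to estimate $\chi$ during the run.

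\end{document}
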